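\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Bilinear null controllability of a non-homogeneous Fokker-Planck equation: solenoidal sources in boxes and vortices in smooth domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the equation $\dot y=\Delta y+u(t)\cdot(\nabla y+b)$ with Dirichlet conditions in dimension $N\ge2$. The control $u(t)\in\R^N$ depends on time only, and $b$ is a nonzero divergence-free $H^2$ field with compact support in the domain. We assume either that the domain is a box, with no further condition on $b$, or that it is a smooth bounded domain and $b$ is a radial vortex. We prove that every initial state can be steered exactly to zero, in any prescribed time, by a smooth control, although the linearized equation is not null controllable. It follows that the system can be stabilized by an optimal control at any prescribed exponential rate. An example on the disc is discussed.
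\end{abstract}

\section{Introduction}
This paper is devoted to the non-homogeneous bilinear system
\begin{equation}\label{sys}
\begin{cases}
\dot y=\Delta y+\sum_{i=1}^N u_i(t)\left(\partial_iy+b_i\right) & \text{in }(0,T)\times\Omega,\\
y=0&\text{on }(0,T)\times\partial\Omega,\\
y(0)=y_0\in L^2(\Omega),
\end{cases}
\end{equation}
where $\Omega\subset\R^N$ is a bounded domain, $N\ge2$, the vector field $b=(b_i)$ is given, and the $N$ controls $u_i$ are scalar functions of time.

\medskip

System \eqref{sys} models a quantity which diffuses, is absorbed at the wall, and is carried by a uniform velocity field. Equivalently, it describes diffusion in a rigidly shaken container that holds a source proportional to its velocity.

\medskip

Ammari, Ouzahra and Yahyaoui \cite{AOY}, continuing \cite{Addou}, minimized a quadratic cost for \eqref{sys} over an infinite horizon and showed that the optimal state tends to zero. As the free equation is already exponentially stable, the question remains of how much the control can gain. Our aim is to show that it can extinguish the state in an arbitrarily short time. Let $b\ne0$ be a compactly supported divergence-free $H^2$ field. Suppose that $\Omega$ is a box, or that $\Omega$ is smooth and $b$ is a radial vortex. Then \emph{for all $T>0$ and $y_0\in L^2(\Omega)$ there is $u\in C_c^\infty((0,T);\R^N)$ such that $y(T)=0$} (Theorem~\ref{global}). No genericity, rank or gap condition is imposed.

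The main obstacle is that the linearized equation $\dot y=\Delta y+u\cdot b$ is never null controllable when $N\ge2$, because the reciprocals of the eigenvalues are not summable \cite[Ch.~IV]{AI}. The exact controllability theorem of \cite{ACU}, which is the closest to ours, requires a null controllable linearization and is applied in dimension one. In higher dimension, \cite{DL} obtains local exact controllability with a drift control that depends on the space variable, and \cite{BKP} improves the exponential rate locally by feedback. In \cite{BM}, infinitely many directions missed by the linearization are recovered for a one-dimensional equation with a specially designed nonlinearity. For linear equations, moving actuators are known to give approximate controllability \cite{CZ} and, in boxes, exponential stabilization \cite{AKR}. There the intensity of the actuator is a separate control, whereas in \eqref{sys} every motion produces a source.

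Our proof combines Coron's return method \cite{Coron}, used for a moving quantum well in \cite{BC}, with the Lebeau--Robbiano iteration \cite{LR,Marbach}. Two observations make this possible. First, since $\dive b=0$, the container can follow tiny isotropic loops that stop at many points and leave almost no trace on the state. Each stop makes a new translate of $b$ available as an actuator. Second, these loops shift the spectrum through the boundary, and they can be tuned to move it away from the zeros of the Fourier transform of $b$.

\medskip

Section~\ref{s2} contains the assumptions and the preliminary estimates. In Section~\ref{s3} we build the loops, prove null controllability, and return to the optimal stabilization problem. Section~\ref{s4} gives an example and comments on the assumptions.

\section{Setting of the problem and preliminary estimates}\label{s2}
Throughout Sections~\ref{s2} and~\ref{s3} we assume that $N\ge2$, that
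\begin{equation}\label{hyp}
b\in H^2(\R^N;\R^N),\qquad \supp b\subset\Omega\ \text{ is compact},\qquad \dive b=0,\qquad b\neq0,
\end{equation}
and that one of the following holds.
\begin{itemize}
\item[(B)] $\Omega=\prod_{i=1}^N(0,L_i)$ is a box.
\item[(S)] $\Omega$ is bounded, connected and $C^\infty$, and $b$ is a \emph{radial vortex}. This means that $b=A\nabla\psi$, where $A$ is a constant skew-symmetric matrix and $\psi\in H^3(\R^N)$ is supported in a closed ball contained in $\Omega$ and is radial about its center. We take this center as the origin.
\end{itemize}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and product, and $\hat b(\xi)=\int b(x)e^{-\ii x\cdot\xi}dx$.

For $u\in L^2(0,T;\R^N)$, the Dirichlet problem for $\dot y=\Delta y+u\cdot\nabla y+f+\dive F$ has a unique solution in $C([0,T];L^2)\cap L^2(0,T;H_0^1)$ (see \cite{Addou,AOY}). Since $u\cdot\nabla$ is skew-symmetric,
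\begin{equation}\label{energy}
\|y(t)\|\le\|y(0)\|+\|f\|_{L^1(0,t;L^2)}+\|F\|_{L^2(0,t;L^2)}.
\end{equation}
Thus the solution of \eqref{sys} depends continuously on $u$, and the evolution operator $S_u(t)$ of $\Delta+u\cdot\nabla$ from time $0$ to time $t$ is a contraction. The Duhamel series and the bound $\|\nabla e^{t\Delta}\|\le t^{-1/2}$ show that $S_u(t)$ is compact for $t>0$ and holomorphic in the complex drift $u\in L^\infty$. They also give, for small $t$,
\begin{equation}\label{pert}
\|S_u(t)-e^{t\Delta}\|\le\|u\|_\infty\qquad\text{if }\|u\|_\infty\le1 .
\end{equation}

The construction depends on an integer $K$, always assumed large enough. We set
\[
\sigma=K^{-100},\qquad a=K^{-\log K},\qquad m=K^2 .
\]
The positive constants $c,C$ do not depend on $K$, so that $aK^C\to0$. A quantity bounded by $Ce^{-cK^2}$ is called \emph{negligible} and is denoted by $\E$. Let $6d=\dist(\supp b,\partial\Omega)$ and $D_j=\{x:\dist(x,\supp b)<jd\}$.

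A \emph{loop} is a function $X\in C_c^\infty((0,\sigma);\R^N)$ with $|\dot X|\le1$. It is \emph{symmetric} if $X(\sigma-t)=X(t)$. We denote by $y_X$ the state of \eqref{sys} at time $\sigma$ for $y_0=0$ and $u=\dot X$. The first lemma says that $y_X$ does not feel the boundary.

\begin{lem}\label{loc}
Let $X$ be a loop. Then $\|y_X\|\le\|Y_X\|_{L^2(\R^N)}+\E$, where
\begin{equation}\label{four}
\hat Y_X(\xi)=\int_0^\sigma e^{-(\sigma-t)|\xi|^2}e^{-\ii\xi\cdot X(t)}\,\dot X(t)\cdot\hat b(\xi)\,dt .
\end{equation}
Suppose moreover that $\|g\|=1$, that $-\Delta p=\lambda p$ in $D_3$ with $\lambda\ge0$, and that $\|g-p\|_{L^2(D_3)}$ is negligible. Then, uniformly in $X$,
\begin{equation}\label{action}
\langle y_X,g\rangle=\int_0^\sigma e^{-\lambda(\sigma-t)}\dot X(t)\cdot B_p(X(t))\,dt+\E,\qquad B_p(z):=\int b(x)\,p(x+z)\,dx .
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $G_t$ be the heat kernel of $\R^N$. The solution in the whole space with zero initial state is
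\[
Y(t)=\int_0^tG_{t-s}*\big[\dot X(s)\cdot b(\,\cdot+X(t)-X(s))\big]\,ds,
\]
and $Y(\sigma)=Y_X$. Since $|X|\le\sigma$, the Gaussian decay of $G_t$ gives $\|Y(t)\|_{H^1(\R^N\setminus \overline{D_1})}\le Ce^{-c/\sigma}$. Let $\eta\in C_c^\infty(D_2)$ be equal to $1$ on $D_1$. Then $\eta Y$ solves \eqref{sys} up to a negligible source, so $\|y_X-\eta Y_X\|$ is negligible by \eqref{energy}. This proves the first claim.

The function $q(t,x)=e^{-\lambda(\sigma-t)}p(x+X(t))$ satisfies $\dot q+\Delta q-\dot X\cdot\nabla q=0$ in $D_2$. Hence $\frac{d}{dt}\langle\eta Y,q\rangle=\dot X\cdot\int bq\,dx+\E$, and \eqref{action} follows by integration.
\end{IEEEproof}

We shall often use the following Remez inequality, which is taken from \cite{Kov}.

\begin{lem}\label{remez}
Let $\mathcal C\subset\R^n$ be a convex body of diameter $\ell$. Let $f$ be holomorphic, possibly vector valued, with $|f|\le M$ on the complex $5\ell$-neighborhood of $\mathcal C$. If $\sup_{\mathcal C}|f|\ge Me^{-\mu}$ with $\mu\ge1$, then for every $E\subset\mathcal C$ of positive measure,
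\[
\sup_E|f|\ge M\exp\big(-C_n\,\mu\log(2|\mathcal C|/|E|)\big).
\]
\end{lem}

\begin{IEEEproof}
Let $x_0$ maximize $|f|$ on $\mathcal C$, and replace $f$ by its component along $f(x_0)$. Polar coordinates at $x_0$ give a segment $I\subset\mathcal C$ starting at $x_0$ with $|E\cap I|/|I|\ge|E|/(n|\mathcal C|)$. On this segment, \cite[Lemma~1]{Kov} states that $|f(x_0)|\le(C|I|/|E\cap I|)^{\mu/\log2}\sup_{E\cap I}|f|$.
\end{IEEEproof}

\section{Construction of the control}\label{s3}

\subsection{Existence of silent loops}
Fix a set $\mathcal Q$ of at most $K^C$ nonzero points of the closed unit ball. We choose it so that it contains the basis vectors $e_1,\dots,e_N$ and every point of the ball lies within $1/(2m^2)$ of $\mathcal Q$. For a $\sigma$-periodic function $v=\sum_{n\neq0}v_ne^{\ii\omega_nt}$, where $\omega_n=2\pi n/\sigma$, we put
\[
\|v\|_*^2=\sum_{n\ne0}|v_n|^2|\omega_n|^{-15/8}\le\|v\|_\infty^2 .
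\]

\begin{lem}\label{silent}
There are a number $1\le\Theta\le K^C$ and symmetric functions $X^1,\dots,X^N\in C_c^\infty((0,\sigma);\R^N)$, with $\|X^j\|_{C^k}\le C_kK^{Ck}$ for all $k$, such that the loops $X_\alpha=\sum_j\alpha_jX^j$, $\alpha\in[0,a]^N$, have the following properties.
\begin{itemize}
\item[(i)] $\|y_{X_\alpha}\|$ is negligible.
\item[(ii)] There are disjoint intervals $I_q$, $q\in\mathcal Q$, of length at least $K^{-C}$, such that $X_\alpha=\alpha_1q$ on $I_q$.
\item[(iii)] The $i$-th component $v^i$ of $\dot X_\alpha$ satisfies $\|v^i\|_\infty\le a\Theta$ if $\alpha_i=0$, and $\|v^i\|_*\ge Ka\Theta$ if $\alpha_i=a$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
\emph{Construction.} By \cite{BRV}, the unit sphere contains a set of at most $Cm^{N-1}$ points on which every polynomial of degree at most $m$ has the same mean as on the sphere. For each $q\in\mathcal Q$, take a rotated and dilated copy of this set that contains $q$. List the points of all these copies as $z_1,\dots,z_J$, with $J\le K^C$. By the divergence theorem,
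\begin{equation}\label{flux}
\sum_{l=1}^Jz_l\cdot P(sz_l)=0\qquad(s\in\R)
\end{equation}
for every divergence-free polynomial field $P$ of degree less than $m$.

Fix a Gevrey function $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$, $\zeta=1$ on $[\frac13,\frac23]$ and $|\zeta^{(k)}|\le(Ck^2)^k$ for $k\geq1$. Let $R$ be an integer power of $K$, to be chosen. Given $j$, put $R_l=R$ for one index $l$ such that $z_l=e_j$, and $R_l=1$ for the other indices. Writing $\{\cdot\}$ for the fractional part, define a $1$-periodic curve by
\[
Z^j(\theta)=\zeta(\{R_lJ\theta\})\,z_l,\qquad (l-1)/J\le\theta\le l/J .
\]
Split $[\sigma/4,\sigma/2]$ into $N$ equal intervals. On the $j$-th one, parametrized affinely by $s\in[0,1]$, set
\[
X^j=\zeta(s)Z^j(\nu s),\qquad\nu=K^7 .
\]
Let $X^j=0$ on the rest of $[0,\sigma/2]$, and extend it by symmetry. The $C^k$ bounds and (ii) are then clear.

\emph{Proof of (iii).} For $j\ne i$, the $i$-th component $X^j_i$ does not depend on $R$. Hence $\sum_{j\ne i}\|\dot X^j_i\|_\infty\le\Theta$ for some $1\le\Theta\le K^C$ independent of $R$. For $v=\dot X^i_i$ we have $\sum|v_n|^2\ge K^{-C}R^2$ and $\sum|v_n|^2\omega_n^2\le K^CR^4$, with $C$ independent of $R$. H\"older's inequality
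\[
\sum|v_n|^2\le\big(\|v\|_*^2\big)^{16/31}\Big(\sum|v_n|^2\omega_n^2\Big)^{15/31}
\]
gives $\|v\|_*^2\ge K^{-C}R^{1/8}$. We choose $R$ so that $\|v\|_*\ge(K+1)\Theta$, and (iii) follows.

\emph{Proof of (i).} By Lemma~\ref{loc}, it suffices to bound \eqref{four} by $\E|\hat b(\xi)|$. This is immediate for $|\xi|\ge K^{52}$, since $\dot X_\alpha=0$ after time $3\sigma/4$.

Let $|\xi|\le K^{52}$. At the cost of an error $(CaK^{52})^m|\hat b(\xi)|$, we replace $z\mapsto e^{-\ii\xi\cdot z}\hat b(\xi)$ by its Taylor polynomial $P$ of degree $m-1$. This field is divergence-free because $\xi\cdot\hat b(\xi)=0$. Each of the $2N$ intervals that make up $[\sigma/4,3\sigma/4]$ then contributes $\pm\int_0^1H(s,\nu s)\,ds$, where, with $Z=Z^j$,
\[
H(s,\theta)=\alpha_jE(s)\big(\zeta'(s)Z(\theta)+\nu\zeta(s)Z'(\theta)\big)\cdot P\big(\alpha_j\zeta(s)Z(\theta)\big).
\]
Here $E(s)$ is the factor $e^{-(\sigma-t)|\xi|^2}$, so that $|E^{(k)}|\le K^{4k}$.

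The function $H$ has mean zero in $\theta$. For the term with $Z'$, this holds because $Z$ runs back and forth along segments. For the term with $Z$, it follows from \eqref{flux}, whatever the values of the $R_l$. Let $H_0=H$, and let $H_{k+1}$ be the primitive of $H_k$ in $\theta$ with mean zero. Taking such a primitive does not increase the supremum norm. Since $H$ has compact support in $s$, $m$ integrations by parts give
\[
\Big|\int_0^1H(s,\nu s)\,ds\Big|=\nu^{-m}\Big|\int_0^1(\partial_s^mH_m)(s,\nu s)\,ds\Big|\le\nu^{-m}\sup|\partial_s^mH| .
\]
Now $H$ is a sum of $2m$ terms. Each is a function of $\theta$ bounded by $|\hat b(\xi)|$, times a product of at most $m+1$ factors $E,\zeta,\zeta'$, with $\zeta'$ occurring at most once. By Leibniz's rule, $|\partial_s^mH|\le K^C(CK^6)^m|\hat b(\xi)|$. As $\nu=K^7$ and $m=K^2$, this proves (i).
\end{IEEEproof}

\subsection{Spectrum of the periodically driven equation}
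In this subsection, $O$ is either a bounded interval or the domain $\Omega$ of case (S). Its Dirichlet eigenvalues are $\mu_1\le\mu_2\le\cdots$, and $O^K=\{x\in O:\dist(x,\partial O)>K^{-2}\}$. Let $X$ be a symmetric loop, scalar if $O$ is an interval, extended periodically. Put $v=\dot X$ and assume that $\varepsilon:=\|v\|_\infty\le aK^C$.

Since $v$ is odd, the adjoint of the evolution operator from $t$ to $\sigma$ is $S_v(\sigma-t)$. Hence
\[
\M(s):=S_{sv}(\sigma)=S_{sv}(\sigma/2)^*S_{sv}(\sigma/2),\qquad0\le s\le1,
\]
is compact, self-adjoint and nonnegative. We write its eigenvalues, in decreasing order, as $e^{-\sigma\lambda_k(s)}$. We only consider indices with $\mu_k\le CK^2$. For these, $|\lambda_k(s)-\mu_k|\le aK^C$ by \eqref{pert}. The first exponent of a periodically moving domain is studied in \cite{All}; we need to move all these exponents at once.

\begin{lem}\label{floquet}
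(i) Let $g$ be a real unit eigenfunction of $\M(1)$ with exponent $\lambda=\lambda_k(1)$. There is a real solution of $-\Delta p=\lambda p$ in $O^K$ such that $\|g-p\|_{L^2(O^K)}$ is negligible.

(ii) The function $\lambda_k$ is Lipschitz, and for almost every $s$,
\[
c\,s\|v\|_*^2-CK^2\varepsilon^3\le\lambda_k'(s)\le\varepsilon^2 .
\]
\end{lem}

\begin{IEEEproof}
If $g$ is a real unit eigenfunction of $\M(s)$ with exponent $\lambda$, then $f(t)=e^{\lambda t}S_{sv}(t)g$ is $\sigma$-periodic. Moreover $\|f(t)\|=1+o(1)$ as $K\to\infty$.

(i) Let $s=1$. At distance more than $\sigma$ from $\partial O$, the function $w(t,x)=f(t,x-X(t))$ solves $\dot w=\Delta w+\lambda w$, and $w(0)=g$. Its Fourier coefficients in time satisfy $\Delta w_n=(\ii\omega_n-\lambda)w_n$. Multiply by $\eta^2\bar w_n$, where $\eta$ is a cutoff, and take real and imaginary parts. This gives
\[
(|\omega_n|-\lambda)\int\eta^2|w_n|^2\le4\int|\nabla\eta|^2|w_n|^2 .
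\]
So for $n\ne0$, the $L^2$ norm of $w_n$ is halved each time a boundary layer of width $C|\omega_n|^{-1/2}$ is removed. Therefore $\|w_n\|_{L^2(O^K)}\le C\exp(-cK^{-2}|\omega_n|^{1/2})$. The sum of these bounds is negligible, and we take $p=w_0$.

(ii) By Rellich's theorem on self-adjoint holomorphic families \cite[Ch.~VII]{Kato}, $\lambda_k$ is continuous and piecewise analytic. Outside a finite set, $\frac{d}{ds}e^{-\sigma\lambda_k}=\langle\M'(s)g,g\rangle$ for some real unit eigenfunction $g$. Duhamel's formula turns this into
\begin{equation}\label{HF}
\lambda_k'(s)=-\frac1\sigma\int_0^\sigma\langle v(t)\cdot\nabla f(t),f(-t)\rangle\,dt .
\end{equation}
By the energy identity, the time average of $\|\nabla f\|^2$ is at most $CK^2$. The Fourier coefficients of $f$ satisfy $(\ii\omega_n-\Delta-\lambda)f_n=s(v\cdot\nabla f)_n$. For $n\ne0$, the operator $\mathcal R_n=(\ii\omega_n-\Delta-\lambda)^{-1}$ has norm at most $1$ from $L^2$ to $H_0^1$. Hence, in the norm of $L^2(dt/\sigma;H_0^1)$,
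\[
f-f_0=O(K\varepsilon),\qquad f-f_0=s\sum_{n\ne0}e^{\ii\omega_nt}\mathcal R_n(v_n\cdot\nabla f_0)+O(K\varepsilon^2).
\]
We also obtain $\|f_0\|=1+o(1)$, $\|(\Delta+\lambda)f_0\|\le CK\varepsilon$, $\|f_0\|_{H^1}\le CK$ and $\|f_0\|_{H^2}\le CK^2$. We insert the expansion in \eqref{HF} and use that $v$ is odd:
\[
\lambda_k'(s)=2s\sum_{n\ne0}\operatorname{Re}\langle\mathcal R_n(v_n\cdot\nabla f_0),v_n\cdot\nabla f_0\rangle+O(K^2\varepsilon^3).
\]
Each $v_n$ is purely imaginary. It is thus enough to prove that, for every real unit vector $e$ and $h=\partial_ef_0$,
\begin{equation}\label{res}
c|\omega_n|^{-15/8}\le\operatorname{Re}\langle\mathcal R_nh,h\rangle\le\tfrac14 .
\end{equation}
The upper bound follows from $\|\mathcal R_n\|_{L^2\to L^2}\le1/|\omega_n|$. Let $\Pi$ be the projection on the Dirichlet modes with $\mu_l\le|\omega_n|$. Expanding $h$ in eigenfunctions, we find
\begin{equation}\label{res2}
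\omega_n^2\operatorname{Re}\langle\mathcal R_nh,h\rangle=\sum_l\frac{\omega_n^2(\mu_l-\lambda)h_l^2}{(\mu_l-\lambda)^2+\omega_n^2}\ge\tfrac12\|\nabla\Pi h\|^2-CK^4 .
\end{equation}
The right side is large because $h$ does not vanish on $\partial O$. Indeed, multiplying $(\Delta+\lambda)f_0$ by $(x\cdot e)h$ and integrating by parts gives
\[
2\|h\|^2=\int_{\partial O}(x\cdot e)\,h\,\partial_{\mathbf n}f_0+o(1),
\]
where $\mathbf n$ is the outer normal. By Poincar\'e's inequality in the direction $e$, we have $\|h\|\ge c$. Hence $\|h\|_{L^2(\partial O)}\ge cK^{-2}$. Since $H^1(O)\subset H^{1/4}(O)=D((-\Delta)^{1/8})$, we also have $\|h-\Pi h\|\le CK^2|\omega_n|^{-1/8}$. The trace inequality now yields
\[
cK^{-4}\le\|h-\Pi h\|^2_{L^2(\partial O)}\le C\|h-\Pi h\|\,\|h-\Pi h\|_{H^1}\le CK^2|\omega_n|^{-1/8}\big(K^2+\|\nabla\Pi h\|\big).
\]
As $|\omega_n|\ge K^{100}$, we get $\|\nabla\Pi h\|\ge|\omega_n|^{1/16}$. Together with \eqref{res2}, this proves \eqref{res}.
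\end{IEEEproof}

\subsection{Observation of the low modes}
We now choose $\alpha$ so that the translates of $b$ detect all the low modes.

\begin{thm}\label{obs}
There is $\alpha\in[a/2,a]^N$ such that the self-adjoint operator $\M=S_{\dot X_\alpha}(\sigma)$ has a family of at most $CK^N$ real orthonormal eigenfunctions $g_k$, with eigenvalues $e^{-\sigma\lambda_k}$ and $c\le\lambda_k\le CK^2$, satisfying the following.
\begin{itemize}
\item[(i)] $\|\M y\|\le e^{-c\sigma K^2}\|y\|$ whenever $y$ is orthogonal to all the $g_k$.
\item[(ii)] There are real solutions of $-\Delta p_k=\lambda_kp_k$ in $D_3$ such that $\|g_k-p_k\|_{L^2(D_3)}$ is negligible.
\item[(iii)] Put $B_k=B_{p_k}$. For every small $\rho>0$, all $K\ge K(\rho)$ and all real vectors $\beta=(\beta_k)$,
\begin{equation}\label{spec}
\sup_{|z|\le\rho}\Big|\sum_k\beta_kB_k(z)\Big|\ge\exp(-K^{7/4})\,|\beta| .
\end{equation}
\end{itemize}
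\end{thm}

\begin{IEEEproof}[Proof in case (B)]
The variables separate: $\M$ is the tensor product of the operators $S_{v^i}(\sigma)$ on $(0,L_i)$. Let $\lambda^i_j(\alpha)$ and $g^i_j$ be their exponents and real unit eigenfunctions, and let $p^i_j$ be given by Lemma~\ref{floquet}(i). For $k\in\{1,\dots,K\}^N$ we put
\[
g_k=\bigotimes_ig^i_{k_i},\qquad p_k=\bigotimes_ip^i_{k_i},\qquad\kappa_k(\alpha)=\Big(\sqrt{\lambda^i_{k_i}(\alpha)}\Big)_{1\le i\le N},\qquad\lambda_k=|\kappa_k|^2 .
\]
Then (i) and (ii) hold for every $\alpha$.

For $j\le K$, the unperturbed eigenvalue $\exp(-\sigma(j\pi/L_i)^2)$ is simple and lies at distance at least $c\sigma$ from the others. By \eqref{pert}, $\lambda^i_j$ is therefore holomorphic for complex $|\alpha|\le7Na$ and stays within $aK^C$ of $(j\pi/L_i)^2$. For the same reason, when $\alpha$ is real, $g^i_j$ is within $aK^C$ of a normalized sine. So $p^i_j$ is a sinusoid of amplitude at least $c$.

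\emph{Choice of $\alpha$.} Fix $k$. By Lemmas~\ref{silent}(iii) and~\ref{floquet}(ii), the shift $\lambda^i_{k_i}(\alpha)-(k_i\pi/L_i)^2$ is at most $a^2\Theta^2$ on the face $\alpha_i=0$ of $[0,a]^N$, and at least $2a^2\Theta^2$ on the face $\alpha_i=a$. By the Poincar\'e--Miranda theorem, the vector of the $N$ shifts takes every value in $[a^2\Theta^2,2a^2\Theta^2]^N$. Hence $\kappa_k([0,a]^N)$ contains a cube of side $ca^2/K$.

This cube lies in the ball $|\xi|\le CK$, on which $\sup|\hat b|\ge c$. Since $\hat b$ is entire of exponential type, Lemma~\ref{remez} applies on this ball with $\mu=CK$ and gives
\[
\sup_{\alpha\in[0,a]^N}|\hat b(\kappa_k(\alpha))|\ge\exp(-CK\log^2K).
\]
We apply Lemma~\ref{remez} again, now to the bounded holomorphic function $\hat b\circ\kappa_k$. It shows that
\begin{equation}\label{low}
|\hat b(\kappa_k(\alpha))|\ge\exp(-CK\log^3K)
\end{equation}
outside a subset of $[0,a]^N$ of relative measure less than $(2K)^{-N}$. So some $\alpha\in[a/2,a]^N$ satisfies \eqref{low} for all $k$ at once.

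\emph{Proof of (iii).} The function $\sum\beta_kB_k(z)$ is a trigonometric sum. In each variable $z_i$ it has the $2K$ frequencies $\pm(\lambda^i_j)^{1/2}$, which are $c$-separated and bounded by $CK$. The coefficient of $e^{-\ii\kappa_k\cdot z}$ has modulus at least $c|\beta_k||\hat b(\kappa_k)|$.

Let $T_i$ be the translation by $he_i$, where $h=c_\rho/K$ and $c_\rho$ is small. For each $i$, let $\kappa$ be the $i$-th component of $-\kappa_k$, and apply the operators $(T_i-e^{\ii h\kappa'})/(e^{\ii h\kappa}-e^{\ii h\kappa'})$ for all the other frequencies $\kappa'$ in $z_i$. Evaluation at $z=0$ then returns the coefficient above. Only values in $|z|\le\rho$ are used, and each operator costs a factor $CK$. Thus
\[
|\beta_k||\hat b(\kappa_k)|\le K^{CK}\sup_{|z|\le\rho}\Big|\sum_l\beta_lB_l(z)\Big|,
\]
and \eqref{spec} follows from \eqref{low}.
\end{IEEEproof}

\begin{IEEEproof}[Proof in case (S)]
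We take $\alpha=s(a,\dots,a)$ with $\frac12\le s\le1$, and keep the indices $k$ with $\mu_k\le K^2$. Then (i) follows from \eqref{pert}. Lemma~\ref{floquet}(i) gives (ii), with $\Omega^K$ in place of $D_3$.

\emph{Choice of $\alpha$.} By Lemmas~\ref{silent}(iii) and~\ref{floquet}(ii), $\frac d{ds}\sqrt{\lambda_k}\ge ca^2/K$. Write $\hat\psi(\xi)=\Psi(|\xi|)$, where $\Psi\not\equiv0$ is entire of exponential type. By Lemma~\ref{remez}, $|\Psi|\ge\exp(-CK\log^2K)$ on $[0,2K]$ outside a set of measure at most $a^3$. Discarding a set of values of $s$ of measure at most $aK^C$, we obtain
\[
|\Psi(\sqrt{\lambda_k})|\ge\exp(-CK\log^2K)\quad\text{for all }k .
\]
The mean value property of the Helmholtz equation gives $B_k(z)=-\Psi(\sqrt{\lambda_k})A\nabla p_k(z)$ for small $z$. Let $e$ be a unit vector parallel to a nonzero row of $A$. For $|\beta|=1$, put $p(t)=\sum\beta_ke^{-\lambda_kt}p_k$. It remains to show that
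\begin{equation}\label{dir}
\sup_{|z|\le\rho}|\partial_ep(0,z)|\ge\exp(-CK^{1.7}\log K).
\end{equation}

\emph{A Carleman inequality.} Let $U=\{|z|<\rho/2\}$. We use the inequality of Fursikov and Imanuvilov \cite{FI}, in the form of \cite[Lemma~1.3]{FCG} with its second parameter frozen. It provides a function $\delta\in C^2(\overline\Omega)$, comparable to $\dist(\cdot,\partial\Omega)$, and constants $\delta_*>\max\delta$ and $C$ with the following property. If $\tau\le1$, $\varsigma\ge C\tau$ and $\theta(t)=\varsigma/(t(\tau-t))$, then
\begin{equation}\label{carl}
\int_0^\tau\!\!\int_\Omega\theta^3e^{2\theta(\delta-\delta_*)}q^2\le C\int_0^\tau\!\!\int_\Omega e^{2\theta(\delta-\delta_*)}|\dot q-\Delta q|^2+C\int_0^\tau\!\!\int_Uq^2
\end{equation}
for all $q\in C^2([0,\tau]\times\overline\Omega)$ vanishing on $\partial\Omega$. The function $\partial_ep$ satisfies no boundary condition. As in \cite{Gue}, we make up for this by using that the weight is constant on $\partial\Omega$. We take
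\[
\tau=K^{-1},\qquad\varsigma=K^{-0.3},\qquad h=K^{-1.6},\qquad\Lambda(t)^2=\sum\beta_k^2e^{-2\lambda_kt}.
\]

\emph{A lower bound away from the boundary.} By \eqref{pert}, $\|(e^{\sigma\Delta}-e^{-\sigma\lambda_k})g_k\|\le aK^C$. So $g_k$ is within $aK^C$ of its projection on the Dirichlet modes with $\mu_l\le2K^2$. Hence $p(t)$ is within $aK^C\Lambda(t)$, in $L^2(\Omega^K)$, of a combination $w$ of these modes with $\|w\|=(1+o(1))\Lambda(t)$. The Poincar\'e and trace inequalities in the boundary layer give
\[
\int_{\delta<3h}w^2\le Ch^3\|w\|_{H^1}\|w\|_{H^2}\le Ch^3K^3\Lambda^2 .
\]
Let $\eta_1$ be a cutoff equal to $0$ for $\delta\le2h$ and to $1$ for $\delta\ge3h$, with $|\nabla\eta_1|\le C/h$. From $\int\partial_e\big((x\cdot e)\eta_1p^2\big)=0$ we deduce
\[
\tfrac12\Lambda^2\le\int\eta_1p^2\le C\Lambda\|\partial_ep\|_{L^2(\delta>2h)}+Ch^2K^3\Lambda^2 .
\]
Since $h^2K^3\to0$, it follows that $\|\partial_ep(t)\|_{L^2(\delta>2h)}\ge c\Lambda(t)$.

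\emph{Proof of \eqref{dir}.} We apply \eqref{carl} to $q=\eta_0\partial_ep$, where the cutoff $\eta_0$ equals $0$ for $\delta\le h/2$ and $1$ for $\delta\ge h$. The function $\dot q-\Delta q$ is supported in $\{h/2\le\delta\le h\}$. By interior elliptic estimates for the $p_k$, its norm is at most $K^C\Lambda(t)$. Therefore
\[
\int_0^\tau\theta^3e^{-2\theta\delta_*}\Lambda^2\big(c\,e^{4\theta h}-K^Ce^{2\theta h}\big)\,dt\le C\int_0^\tau\!\!\int_U|\partial_ep|^2 .
\]
The bracket is at least $1$, because $\theta h\ge K^{0.1}$. On $[\tau/4,3\tau/4]$ we have $\theta\le CK^{1.7}$ and $\Lambda\ge e^{-2K}$. Hence $|\partial_ep(t,z)|\ge\exp(-CK^{1.7})$ at some point of $[0,\tau]\times U$.

We keep this $z$ and apply Lemma~\ref{remez} in the time variable, with $M=e^{CK}$. It gives a time $t\le K^{-3}$ at which $|\partial_ep(t,z)|\ge\exp(-CK^{1.7}\log K)$. Finally, $\partial_ep$ solves the heat equation and is bounded by $K^C$ in $\{|x|\le\rho\}$. By the maximum principle and the Gaussian bound on the influence of the lateral boundary,
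\[
|\partial_ep(t,z)|\le\sup_{|x|\le\rho}|\partial_ep(0,x)|+K^Ce^{-cK^3}.
\]
This proves \eqref{dir}.
\end{IEEEproof}

From now on, $X=X_\alpha$ is the loop given by Theorem~\ref{obs}. One run of the control $\dot X$ maps $y$ to $\M y+y_X$. We call \emph{damping phase of level $K$} the control made of $\lceil K^{-0.05}/\sigma\rceil$ consecutive runs. By Lemma~\ref{silent}(i) and Theorem~\ref{obs}(i), it maps any state $y$ orthogonal to all the $g_k$ to a state of norm at most
\begin{equation}\label{damp}
\exp(-cK^{1.95})\|y\|+\E .
\end{equation}

\subsection{Null controllability for finite time-horizon}
We begin with small initial states, for which the control is small as well.

\begin{thm}\label{local}
Assume \eqref{hyp} and either (B) or (S). For all $T>0$, $\varepsilon>0$ and $n\in\mathbb N$, there is $\varepsilon_0>0$ with the following property. If $\|y_0\|\le\varepsilon_0$, then some $u\in C_c^\infty((0,T);\R^N)$ with $\|u\|_{C^n}\le\varepsilon$ steers \eqref{sys} to $y(T)=0$.
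\end{thm}

\begin{IEEEproof}
\emph{Step 1: a Gram matrix.} Let $\chi$ be equal to $\zeta$, affinely rescaled, on each interval $I_q$, and to zero elsewhere. Put
\[
h_k(t)=\lambda_ke^{-\lambda_k(\sigma-t)}B_k(X(t)),\qquad\Gamma_{kl}=\int_0^\sigma\chi\,h_k\cdot h_l\,dt .
\]
We claim that
\begin{equation}\label{gram}
\beta\cdot\Gamma\beta\ge\exp(-K^{1.8})\qquad\text{for }|\beta|=1 .
\end{equation}
For $|z|<2d$ we have $|B_k|+|\nabla B_k|\le C$, and $e^{s\sqrt{\lambda_k}}B_k(z)$ is harmonic in $(s,z)$. So $B_k$ extends holomorphically, with the bound $e^{CK}$, to a complex ball $|z|<12\rho$, where $\rho>0$ is small and independent of $K$. Let
\[
f(t,z)=\sum_k\beta_k\lambda_ke^{-\lambda_k(\sigma-t)}B_k(z).
\]
By \eqref{spec} and Lemma~\ref{remez},
\[
\sup_{|z|\le\alpha_1}|f(\sigma,z)|\ge\exp(-CK^{7/4}\log^2K).
\]
On this ball, $f(\sigma,\cdot)$ differs from its Taylor polynomial of degree $m$ by at most $e^{CK}(Ca)^m$, which is negligible. A real polynomial $P$ of degree $m$ satisfies $|\nabla P|\le m^2\sup|P|$ on the unit ball \cite{Kel}, so $\max_{\mathcal Q}|P|\ge\frac12\sup|P|$. Consequently, a lower bound of the same form holds for $|f(\sigma,\alpha_1q)|$ at some $q\in\mathcal Q$.

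We now apply Lemma~\ref{remez} to $f(\cdot,\alpha_1q)$ on $[0,\sigma]$. It shows that $|f(t,\alpha_1q)|\ge\exp(-CK^{7/4}\log^3K)$ on at least half of the middle third of $I_q$. There $\chi=1$ and $X=\alpha_1q$, so \eqref{gram} follows.

\emph{Step 2: cancellation of the low modes.} Suppose that $\|y_0\|\le\exp(-K^{1.9})$. For $|\beta|\le\varrho:=\exp(-2K^{1.8})$, put $V=\chi\sum\beta_lh_l$. Then $\|V\|_{C^j}\le C_jK^{C(j+1)}\varrho$ for all $j$, and $X+V$ is a loop. Let $y$ be the solution of \eqref{sys} with $u=\dot X+\dot V$, so that $y(\sigma)=S_u(\sigma)y_0+y_{X+V}$.

We subtract the identities \eqref{action} for $X+V$ and for $X$. Since $X$ is constant on each $I_q$, and $V$ is supported inside these intervals,
\[
\langle y_{X+V}-y_X,g_k\rangle=\int_0^\sigma e^{-\lambda_k(\sigma-t)}\dot V\cdot B_k(X+V)\,dt+\E=-\int_0^\sigma V\cdot h_k\,dt+O(K^C\varrho^2).
\]
As $y_X$ is negligible and $\|y_0\|\le\varrho^2$, this reads
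\[
\big(\langle y(\sigma),g_k\rangle\big)_k=-\Gamma\beta+\Phi(\beta),\qquad|\Phi(\beta)|\le K^C\varrho^2,
\]
with $\Phi$ continuous. By \eqref{gram}, $\Gamma^{-1}\Phi$ maps the ball $|\beta|\le\varrho$ into itself. Brouwer's theorem gives a $\beta$ for which $y(\sigma)$ is orthogonal to all the $g_k$. Moreover $\|y(\sigma)\|\le1$ by \eqref{energy}.

\emph{Step 3: iteration.} We follow Step~2 by the damping phase of level $K$. By \eqref{damp}, the resulting state has norm at most $\exp(-(2K)^{1.9})$. The whole stage lasts at most $2K^{-0.05}$. Its control vanishes near both ends and satisfies
\[
\|u\|_{C^j}\le C_jK^{C(j+1)-\log K}\qquad\text{for all }j .
\]
We concatenate the stages of levels $K_0,2K_0,4K_0,\dots$, starting from $\|y_0\|\le\varepsilon_0:=\exp(-K_0^{1.9})$. They fill an interval $[0,T^*)$ with $T^*\le CK_0^{-0.05}$. The control and all its derivatives tend to zero at $T^*$, so its extension by zero is smooth. By continuity of the state, $y(T^*)=0$, and $y$ remains zero afterwards. For $K_0$ large we have $T^*<T$ and $\|u\|_{C^n}\le\varepsilon$.
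\end{IEEEproof}

We can now prove the main result.

\begin{thm}\label{global}
Assume \eqref{hyp} and either (B) or (S). For every $T>0$ and every $y_0\in L^2(\Omega)$, there is $u\in C_c^\infty((0,T);\R^N)$ such that the solution of \eqref{sys} satisfies $y(T)=0$.
\end{thm}

\begin{IEEEproof}
Let $\varepsilon_0$ be given by Theorem~\ref{local} for the time $T/2$. It suffices to reach the ball of radius $\varepsilon_0$ by time $T/2$. Choose $\tilde y_0\in C_c^\infty(\Omega)$ with $\|y_0-\tilde y_0\|\le\varepsilon_0/3$. Then choose $\rho<d$, small enough for \eqref{spec}, with $2\rho<\dist(\supp\tilde y_0,\partial\Omega)$.

\emph{Step 1: fast closed paths.} Let $W\in C_c^\infty((0,1);\R^N)$ with $|W|<2\rho$, and let $W_\tau(t)=W(t/\tau)$. On $[0,\tau]$, the function
\[
\tilde y(t)=\tilde y_0(\,\cdot+W_\tau(t))+\int_0^t\dot W_\tau(s)\cdot b(\,\cdot+W_\tau(t)-W_\tau(s))\,ds
\]
solves $\partial_t\tilde y=\dot W_\tau\cdot(\nabla\tilde y+b)$ and is bounded in $H_0^1(\Omega)$ independently of $\tau$. By \eqref{energy}, the control $\dot W_\tau$ steers $\tilde y_0$ to within $O(\sqrt\tau)$ of
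\[
\tilde y(\tau)=\tilde y_0+\oint b(\,\cdot-W)\cdot dW .
\]
These line integrals form an additive group, since paths can be concatenated and reversed. Let $\mathcal G$ be its closure in $L^2(\Omega)$, and let $F_{ij}=\partial_ib_j-\partial_jb_i$.

Go from $0$ to a point $z$ with $|z|<2\rho$, run around a square of side $h$ in the $(i,j)$ plane, and come back the same way. By Stokes' formula, this produces $\pm h^2F_{ij}(\cdot-z)+o(h^2)$. Repeating the square and letting $h\to0$, we see that $\mathcal G$ contains all real multiples of $F_{ij}(\cdot-z)$. It therefore contains the closed linear span of these functions. Since $\dive b=0$, we have $\Delta b_j=\sum_i\partial_iF_{ij}$. Taking difference quotients, we conclude that $\mathcal G$ contains the span of the functions $\Delta b_j(\cdot-z)$, $|z|\le\rho$.

\emph{Step 2: cancellation of the low modes.} By Theorem~\ref{obs}(ii),
\[
\langle\Delta b_j(\cdot-z),g_k\rangle=-\lambda_kB_k(z)\cdot e_j+\E .
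\]
Consider the vectors $\pm(\langle\Delta b_j(\cdot-z),g_k\rangle)_k$ for $1\le j\le N$ and $|z|\le\rho$. By \eqref{spec}, the support function of their convex hull is at least $\exp(-K^{1.8})$ on the unit sphere. So this hull contains the ball of that radius. Hence there is $w\in\mathcal G$ with $\|w\|\le C\exp(K^{1.8})\|\tilde y_0\|$ such that $\tilde y_0+w$ is orthogonal to all the $g_k$.

By \eqref{damp}, we can fix $K$ so that the damping phase lasts less than $T/4$ and maps $\tilde y_0+w$ to a state of norm at most $\varepsilon_0/3$. By Step~1, a smooth control of duration less than $T/4$ steers $\tilde y_0$ to within $\varepsilon_0/3$ of $\tilde y_0+w$. We apply this control to $y_0$, followed by the damping phase. The distance between two solutions with the same control does not increase, so the final state has norm at most $\varepsilon_0$.
\end{IEEEproof}

\subsection{Optimal control and rapid stabilization}
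For $r>0$ and $\gamma\ge0$, consider the cost
\[
J_\gamma(u)=\int_0^{+\infty}e^{2\gamma t}\Big(\|y(t)\|^2+\frac r2|u(t)|^2\Big)dt .
\]
The problem treated in \cite{AOY} corresponds to $\gamma=0$.

\begin{thm}\label{opt}
Assume \eqref{hyp} and either (B) or (S). For all $y_0\in L^2(\Omega)$ and $\gamma\ge0$, the cost $J_\gamma$ attains a finite minimum, and every optimal state satisfies $e^{\gamma t}\|y^*(t)\|\to0$ as $t\to+\infty$. For every $T>0$, it also attains a finite minimum under the constraint $y(T)=0$.
\end{thm}

\begin{IEEEproof}
The control of Theorem~\ref{global}, extended by zero, has finite cost and satisfies the constraint. Take a minimizing sequence for either problem. A subsequence converges weakly in $L^2$. On each bounded time interval, the states are bounded in $L^2(H_0^1)\cap H^1(H^{-1})$, so a further subsequence converges strongly in $L^2(L^2)$. This allows us to pass to the limit in the equation and in the constraint. By lower semicontinuity, the limit is optimal.

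The function $\varphi(t)=e^{2\gamma t}\|y^*(t)\|^2$ is integrable. By the energy identity, $\varphi'\le2\gamma\varphi+2\|b\|e^{2\gamma t}|u^*|\|y^*\|$, and the right side is integrable too. Hence $\varphi(t)\to0$.
\end{IEEEproof}

\section{An example}\label{s4}
Let $\Omega$ be the unit disc, and let
\[
\psi(x)=(1-4|x|^2)_+^3,\qquad b=(-\partial_2\psi,\partial_1\psi).
\]
In polar coordinates, the components of $b$ contain only the angular harmonics of order one. In the linearized equation, all the other harmonics are therefore insensitive to the control. In particular, if $y_0$ is the first eigenfunction, no control makes the linearized state decay faster than $e^{-\mu_1t}$, and the linearized cost $J_\gamma$ is infinite for $\gamma\ge\mu_1$.

Assumption (S) holds nevertheless. The bilinear system steers this state, like any other, to zero in any given time, and it has an optimal stabilizing control for every rate $\gamma$.

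\begin{rem}
Some condition on $b$ is needed in Theorem~\ref{global}. If $b=0$, backward uniqueness \cite{BT} shows that no nonzero state reaches zero with an $L^2$ control. Thus, for a compactly supported divergence-free $H^2$ field in a box, \emph{system \eqref{sys} is null controllable if and only if $b\ne0$}.

Nor can the condition $\dive b=0$ simply be deleted. Let $b=\nabla\phi$ with $0\ne\phi\in C_c^\infty(\Omega)$, and let $y_0=-\phi$. Then $w=y+\phi$ solves $\dot w=\Delta w+u\cdot\nabla w-\Delta\phi$ with $w(0)=0$. By \eqref{energy}, $y(T)=0$ forces $T\ge\|\phi\|^2/\|\nabla\phi\|^2$.
\end{rem}

\section{Conclusion}
For a nonzero, compactly supported, divergence-free $H^2$ source, $N$ smooth scalar controls bring the Fokker-Planck system \eqref{sys} exactly to rest in any time and in any dimension $N\ge2$. This holds for all such sources in a box, and for radial vortices in any smooth bounded domain. The skew-adjoint term, which dissipates no energy by itself, is what removes the obstruction met by the linearized equation.

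Assumptions (B) and (S) serve only to obtain Theorem~\ref{obs}. We do not know whether that theorem holds for every field satisfying \eqref{hyp} in every smooth domain. Our controls are open-loop, and the design of a finite-time stabilizing feedback is also left open.

\end{document}
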